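\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{condition}{Condition}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\spec}{\mathrm{spec}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Ag}{A_{\mathrm{g}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{Robust Cooperative Output Regulation of Discrete-Time Linear Multi-Agent Systems With a Controller Order Independent of the Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies robust cooperative output regulation of discrete-time uncertain heterogeneous linear multi-agent systems over a fixed directed graph, under distributed dynamic state feedback that exchanges no controller states. The exosystem has no eigenvalue in the open unit disk. Let $p$ be the number of outputs, $q$ the degree of the minimal polynomial of the exosystem, and $r$ the number of its real roots of odd multiplicity. We prove that the spanning tree, stabilizability, and nonresonance conditions, which are necessary, already guarantee a solution with $p(q+r+2)$ controller states per follower. This order does not depend on the number of followers, their state dimensions, or the graph, and no solution has fewer than $pq$ states. If the followers have no zeros outside the closed unit disk, then $p(q+1)$ states suffice, which is sharp for $p=1$. For such followers, $pq$ states suffice when $1$ or $-1$ is an exosystem eigenvalue. These are existence results for a centralized design. When all exosystem eigenvalues lie on the unit circle, we show that an agent-wise linear matrix inequality is always feasible under the necessary conditions and gives the minimal order $pq$.
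\end{abstract}

\section{Introduction}
\subsection{Literature Review}

The robust cooperative output regulation problem (RCORP) asks the uncertain followers of a multi-agent system (MAS) to track and reject signals produced by an exosystem that only some of them observe. Its standard solution distributes the internal model of \cite{FW} over the followers \cite{SHH}. In discrete time, identical nominal followers with delays are treated in \cite{YH}. For heterogeneous followers, small-gain conditions are derived in \cite{HY,LSXL}.

Our starting point is the work of G\"ul and Sars{\i}lmaz \cite{GS}. Their Theorem~1 solves the discrete-time RCORP provided that a structured gain stabilizes the nominal closed loop. Their Theorems~2 and~3 supply such a gain provided that a global linear matrix inequality (LMI), or a set of local matrix inequalities, is feasible. Their Example~1 shows that the gain need not exist under the standard conditions. Restrictions that couple unstable modes to the graph also occur for consensus with a common gain \cite{YX} and for recent distributed observers \cite{FVGY}. For general plants, static output feedback stabilization has now been shown to be NP-hard \cite{Lof,ACNT}.

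When the controller order is unrestricted, solvability can be decided by Davison's decentralized servomechanism theory \cite{Dav}. However, the classical stabilizing construction \cite{CM} gives one agent a compensator for the whole interconnection, whose order grows with the network. The results of \cite{AL,RRW} that spread the order over the agents concern generic plants. An MAS with distributed internal models is not generic, since all followers share the exosystem modes and their coupling is fixed by the graph.

\subsection{Contribution}

This article keeps the problem and the form of the control law in \cite{GS}, and removes the stabilization and feasibility hypotheses. Suppose that the exosystem has no eigenvalue in the open unit disk and that the spanning tree, stabilizability, and nonresonance conditions hold. These three conditions are necessary, and so are $pq$ controller states per follower (see Lemma~\ref{l:nec}). With $p$, $q$, and $r$ as in the abstract, we prove the following.
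\begin{enumerate}
\item[(i)] The RCORP is solvable with $p(q+r+2)\le 2p(q+1)$ controller states per follower. All nominal closed-loop eigenvalues, except the unreachable modes of the followers, can be placed at zero (see Theorem~\ref{t:main}).
\item[(ii)] If the followers have no zeros outside the closed unit disk, then $p(q+1)$ states suffice. If, in addition, $1$ or $-1$ is an exosystem eigenvalue, then the structured gain of \cite{GS} exists with no added state (see Theorem~\ref{t:mp}). For $p=1$ and odd $q$, this determines the worst-case order over such followers exactly (see Example~\ref{e:sharp}).
\item[(iii)] If all exosystem eigenvalues lie on the unit circle, then each follower can design a controller of order $pq$ from one LMI, which is always feasible (see Theorem~\ref{t:local}).
\end{enumerate}
Section~\ref{s:sets} shows that these results cover cases in which the conditions of \cite{GS}, and indeed all designs with the minimal internal model and stable local dynamics, must fail. The results in (i) and (ii) establish existence; we claim no polynomial-time synthesis for them.

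Several ideas are borrowed. The reduction to scalar channels is the triangular decoupling of \cite{MW}. Topological degree has been applied to inverse eigenvalue and pole placement problems in \cite{Fr,EG}, and the parity phenomenon for real polynomial factorizations appears in \cite[Sec.~7]{SS}. Perturbing a controller whose closed-loop polynomial vanishes identically goes back to \cite{Wang,LK}. That method needs a surjective derivative, which is unavailable at the points we use. Our main step is to construct such a controller with nonzero topological index. The perturbation arguments in (ii) and (iii) are in the spirit of \cite{FF,DavT}. The small-gain criterion behind (iii) is known \cite{HY,LSXL}; what we add is that it can always be met.

\subsection{Notation}

The spectrum, spectral radius, and largest singular value of $X$ are $\spec(X)$, $\rho(X)$, and $\sigma_{\max}(X)$. The principal submatrix indexed by $S$ is $X_S$, with $\det X_\emptyset=1$. The indicator function of $S$ is $1_S$. Polynomials and transfer functions use the variable $s$, since $z$ denotes controller states. The space of real polynomials of degree at most $k$ is $\cP_k$, and $\deg 0=-\infty$. A matrix or polynomial is Schur if its eigenvalues or roots lie in the open unit disk. Finally, $\|T\|_\infty=\sup_{|s|\ge1}\sigma_{\max}(T(s))$.

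\section{Problem Formulation}

As in \cite{GS}, the followers $i\in\cN=\{1,\dots,N\}$ and the exosystem are
\begin{align}
x_i^+&=\bar A_ix_i+\bar B_iu_i+E_iv, & v^+&=A_0v\nonumber\\
y_i&=\bar C_ix_i+\bar D_iu_i, & e_i&=y_i-Fv\nonumber
\end{align}
with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$, and $e_i\in\mathbb R^p$. The barred matrices are perturbations of the nominal matrices $A_i,B_i,C_i,D_i$. The matrices $E_i$ and $F$ are unknown.

Let $a_{ij}>0$ if follower $i$ receives information from follower $j\ne i$, and let $g_i>0$ if it receives information from the leader, which is node $0$. All other weights are zero. These weights define a directed graph $\bar{\mathcal G}$. Put $d_i=\sum_ja_{ij}$, assume $d_i+g_i>0$, and define
\[
W=\big[a_{ij}/(d_i+g_i)\big],\qquad L=I_N-W.
\]
The matrix $W$ is denoted by $\mathcal{FA}$ in \cite{GS}. Follower $i$ measures $x_i$ and the virtual error $e_{\mathrm vi}=\sum_jL_{ij}e_j$, and it applies
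\begin{equation}\label{law}
z_i^+=G_{1i}z_i+G_{2i}e_{\mathrm vi},\qquad u_i=K_{1i}x_i+K_{2i}z_i
\end{equation}
with $z_i\in\mathbb R^{n_z}$. We call $K=[\diag(K_{1i})\ \ \diag(K_{2i})]$ a \emph{structured gain} and write $\Ag$ for the nominal closed-loop system matrix.

\begin{problem}[RCORP]\label{p}
Find a control law \eqref{law} such that
\begin{enumerate}
\item[(i)] $\Ag$ is Schur;
\item[(ii)] for every perturbation that leaves the closed-loop system matrix Schur, all $E_i$ and $F$, and all initial states, $e_i(t)\to0$ for every $i\in\cN$.
\end{enumerate}
\end{problem}

Throughout, $\phi$ is the minimal polynomial of $A_0$, $q=\deg\phi$, and $r$ is the number of distinct real roots of $\phi$ with odd multiplicity. We call $(G_{1i},G_{2i})$ an \emph{internal model} if it is the direct sum of $p$ reachable single-input pairs whose characteristic polynomials $f_{i1},\dots,f_{ip}$ are multiples of $\phi$.

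\section{Solvability of the RCORP}

We use the following conditions, numbered as in \cite{GS}.

\begin{condition}\label{c1}
The graph $\bar{\mathcal G}$ has a directed spanning tree, necessarily rooted at node $0$.
\end{condition}
\begin{condition}\label{c2}
No eigenvalue of $A_0$ has modulus less than $1$.
\end{condition}
\begin{condition}\label{c3}
Every $(G_{1i},G_{2i})$ is an internal model with $f_{i\ell}=\phi$ for all $\ell$, so that $n_z=pq$.
\end{condition}
\begin{condition}\label{c4}
For all $i\in\cN$ and $\lambda\in\spec(A_0)$, the system matrix
\[
\Sigma_i(\lambda)=\begin{bmatrix}A_i-\lambda I&B_i\\C_i&D_i\end{bmatrix}
\]
has full row rank.
\end{condition}
\begin{condition}\label{c5}
Every pair $(A_i,B_i)$ is stabilizable.
\end{condition}

This section reduces Problem~\ref{p} to a question about scalar polynomials. The first three lemmas are versions of standard facts, and Lemma~\ref{l:im} extends \cite[Thm.~1]{GS} to nonminimal internal models.

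\begin{lemma}\label{l:graph}
Under Condition~\ref{c1}, $\rho(W)<1$ and $\det L_S>0$ for all $S\subseteq\cN$.
\end{lemma}
\begin{IEEEproof}
The matrix $W$ is nonnegative with row sums at most $1$. If $\rho(W)=1$, then $Ww=w$ for some nonzero $w\ge0$. Each follower at which $w$ is maximal has $g_i=0$ and has only such followers as neighbors. This contradicts Condition~\ref{c1}. Thus, $\rho(W_S)\le\rho(W)<1$. Hence, $\det(I-\tau W_S)$ is nonzero for $\tau\in[0,1]$, and it equals $1$ at $\tau=0$.
\end{IEEEproof}

\begin{lemma}\label{l:im}
Let Conditions~\ref{c1} and~\ref{c2} hold. If every $(G_{1i},G_{2i})$ is an internal model and $\Ag$ is Schur, then \eqref{law} solves Problem~\ref{p}.
\end{lemma}
\begin{IEEEproof}
A Schur closed-loop matrix shares no eigenvalue with $A_0$. The associated Sylvester equation therefore gives a steady state $x_i=X_iv$, $z_i=Z_iv$, $e=Yv$ that attracts all trajectories. Each row $y$ of $(L\otimes I_p)Y$ satisfies $ZA_0=G_1Z+G_2y$, where $(G_1,G_2)$ is one single-input block and $Z$ consists of the corresponding rows of $Z_i$. In controller canonical form, the rows of $Z$ are $w,wA_0,w A_0^2,\dots$, and the last equation reads $y=wf_{i\ell}(A_0)=0$. Since $L$ is nonsingular, $Y=0$.
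\end{IEEEproof}

\begin{lemma}\label{l:nec}
Let Condition~\ref{c2} hold. If any control law \eqref{law} solves Problem~\ref{p}, then Conditions~\ref{c1}, \ref{c4}, and~\ref{c5} hold and $n_z\ge pq$.
\end{lemma}
\begin{IEEEproof}
An unreachable eigenvalue of $(A_i,B_i)$ is an eigenvalue of $\Ag$, which gives Condition~\ref{c5}. The followers that cannot be reached from node $0$ see only differences of their own outputs. With $E_i=0$ and zero initial states, they have $e_i=-Fv$, which need not decay. Hence, Condition~\ref{c1} holds.

By Condition~\ref{c2}, $YA_0^t\to0$ forces $Y=0$. Thus, for all $E_i$ and $F$, the nominal steady state satisfies
\begin{align}
X_iA_0&=A_iX_i+B_iU_i+E_i, & Z_iA_0&=G_{1i}Z_i\nonumber\\
F&=C_iX_i+D_iU_i, & U_i&=K_{1i}X_i+K_{2i}Z_i.\label{ss}
\end{align}
If $A_0v_0=\lambda v_0$ with $v_0\ne0$, then the range of $\Sigma_i(\lambda)$ contains $(-E_iv_0,Fv_0)$. These vectors span $\mathbb C^{n_i+p}$, so Condition~\ref{c4} holds.

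Now take a real $v_0$ for which $V=[v_0\ \cdots\ A_0^{q-1}v_0]$ has rank $q$. The range of $V$ is $A_0$-invariant. By \eqref{ss}, the arbitrary pair $(E_iV,FV)$ is then a fixed linear function of $(X_iV,Z_iv_0)$. Therefore, $(n_i+p)q\le n_iq+n_z$.
\end{IEEEproof}

For families of polynomials $\alpha_i$ and $\beta_i$ indexed by $i\in\cN$, define
\begin{align}
\cD(\alpha_i,\beta_i)&=\det\big(\diag(\alpha_i)+\diag(\beta_i)L\big)\nonumber\\
&=\sum_{S\subseteq\cN}\det L_S\prod_{i\in S}\beta_i\prod_{i\notin S}\alpha_i.\label{D}
\end{align}

\begin{lemma}\label{l:tri}
Let Condition~\ref{c4} hold. For $i\in\cN$ and $\ell=1,\dots,p$, there exist integers $\nu_{i\ell}\ge0$ and polynomials $b_{i\ell}\in\cP_{\nu_{i\ell}}$ with the following properties.
\begin{enumerate}
\item[(i)] If $\Sigma_i(\lambda)$ has full row rank, then $b_{i\ell}(\lambda)\ne0$.
\item[(ii)] Take any internal models, any real monic $h_{i\ell}$ of degree $\nu_{i\ell}$, and any real $c_{i\ell}$ with $\deg c_{i\ell}<\deg f_{i\ell}$. Then there is a structured gain for which each eigenvalue of $\Ag$ is zero, an unreachable eigenvalue of some $(A_i,B_i)$, or a root of $\cD(h_{i\ell}f_{i\ell},b_{i\ell}c_{i\ell})$ for some $\ell$.
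\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We drop the index $i$ and use the following fact. If a block lower triangular matrix with a square leading block has full row rank, then so do both diagonal blocks. After splitting off the unreachable part, we may therefore assume that $(A,B)$ is reachable.

The system matrix has full row rank at one point, and hence at almost all points. Thus, the first output $y^1$ has a first nonzero Markov parameter $J$, and $y^1(t+\tau)=C^1A^\tau x(t)+Ju(t)$ for some $\tau\ge0$, where $C^1$ is the first row of $C$. Take the right-hand side as a new input $\bar u^1$. Complete it with $u'=J'u$, where $J$ and $J'$ stack to an invertible matrix. This feedback transformation preserves reachability and the rank of the system matrix, and it makes the transfer function from $u'$ to $y^1$ zero.

Consequently, $u'$ does not feed through to $y^1$, and the subspace reachable from $u'$ is unobservable from $y^1$. The Kalman decomposition along this subspace gives a cascade. Its first part is a reachable scalar system from $\bar u^1$ to $y^1$. Its second part is reachable from $u'$ and produces the other outputs. By the fact above, both system matrices have full row rank wherever the original one does. Repeat on the second part until all $p$ outputs are used. What remains is reachable from the unused inputs, and we make it nilpotent by feedback.

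Let $\nu_\ell$ be the dimension of the $\ell$th scalar system, and let $b_\ell$ be its transfer function times its characteristic polynomial. Up to sign, $b_\ell$ is the determinant of its system matrix, which proves (i).

For (ii), feed back the state of that system so that its characteristic polynomial is $h_\ell$ and its transfer function is $b_\ell/h_\ell$. Drive it by the $\ell$th block of the internal model, with the output gain chosen to give the transfer function $-c_\ell/f_\ell$. The $\ell$th entries of the virtual errors involve only the $\ell$th outputs. Grouping the states of all followers by $\ell$ therefore makes $\Ag$ block triangular. Apart from the unreachable and nilpotent blocks, the diagonal blocks have the characteristic polynomials $\cD(h_{i\ell}f_{i\ell},b_{i\ell}c_{i\ell})$.
\end{IEEEproof}

\section{Structured Global Design of $K$}

We use the following properties of the Brouwer degree for maps between real spaces of equal dimension \cite{Lloyd}. The degree is invariant under proper homotopies and, on a ball, under homotopies with no zero on the boundary. A proper map of nonzero degree is onto. If the zeros are finite in number, then the degree is the sum of their indices. A map with an isolated zero of nonzero index covers a neighborhood of $0$. Finally, if $x_0$ and $y_0$ are isolated zeros of $g$ and $G(x_0,\cdot)$, then the index of $(g(x),G(x,y))$ at $(x_0,y_0)$ is the product of their indices. Only nonvanishing matters below, so we do not specify orientations.

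\begin{lemma}\label{l:proper}
Let $k_1,\dots,k_N\ge0$ be even with sum $k$, and let $f_i$ be real and monic with $\deg f_i\le k_i$. Let $\kappa_S>0$ for $S\subseteq\cN$, with $\kappa_\emptyset=1$. For monic $h_i$ of degree $k_i-\deg f_i$ and for $\deg c_i<\deg f_i$, put
\[
\Phi(h,c)=\sum_{S\subseteq\cN}\kappa_S\prod_{i\in S}c_i\prod_{i\notin S}h_if_i.
\]
\begin{enumerate}
\item[(i)] Over $\mathbb R$, $\Phi$ is a proper map of nonzero degree onto the monic polynomials of degree $k$.
\item[(ii)] For complex $f_i,h_i,c_i$ with the same degree restrictions, $(h,c)$ stays bounded whenever the $f_i$ and $\Phi(h,c)$ do.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Allow the $h_i$ to be arbitrary complex polynomials of degree at most $k_i-\deg f_i$. Then $\Phi$ is linear in each pair $(h_i,c_i)$. Suppose that all pairs are nonzero. The term with $S=\{i\mid h_i=0\}$ is nonzero and has larger degree than every other term, so $\Phi\ne0$. By compactness,
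\[
\|\Phi(h,c)\|\ge\varepsilon\prod_i\|(h_i,c_i)\|
\]
for the Euclidean norm of the coefficients. Here, $\varepsilon>0$ is uniform over compact sets of monic $f_i$ and positive $\kappa_S$. For monic $h_i$, each factor is at least $1$. This proves (ii) and shows that moving all $\kappa_S$ linearly to $1$ is a proper homotopy between real affine spaces of dimension $k$.

At the end of the homotopy, $\Phi=\prod_i\psi_i$ with $\psi_i=h_if_i+c_i$. By Euclidean division, the $\psi_i$ are affine coordinates that range over all monic polynomials of degree $k_i$. By the Sylvester matrix and the chain rule, the Jacobian determinant of this product map is the product of resultants $\prod_{i<j}\mathrm{Res}(\psi_i,\psi_j)$, up to a fixed sign. Take a target whose roots are simple and nonreal. It has a real preimage because the $k_i$ are even. At every real preimage, each resultant is a product of terms $|\psi_j(\zeta)|^2>0$ over the conjugate pairs of roots of $\psi_i$. All preimages thus have the same sign, and the degree is nonzero.
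\end{IEEEproof}

The next lemma describes the closed-loop polynomial at one exosystem mode. Its coefficients are not subject to any sign condition.

\begin{lemma}\label{l:res}
Let $\pi$ be a real monic irreducible polynomial, and let $n=m\deg\pi>0$ be even. For $S\subsetneq\cN$, let $\kappa_S$ be a real polynomial coprime with $\pi$. Then the map $\Psi:(\cP_{n-1})^N\to\cP_{Nn-1}$ given by
\begin{equation}\label{Psi}
\Psi(\eta)=\Big(\sum_{S\subsetneq\cN}\kappa_S\,\pi^{m|S|}\prod_{i\notin S}\eta_i\Big)\bmod\pi^{mN}
\end{equation}
vanishes only at $\eta=0$, and its index there is nonzero.
\end{lemma}
\begin{IEEEproof}
Let $\eta\ne0$. A nonzero $\eta_i$ contains the factor $\pi$ fewer than $m$ times. Hence, the term with $S=\{i\mid\eta_i=0\}$ contains $\pi$ fewer than $mN$ times, and fewer times than any other nonzero term. Thus, $\Psi(\eta)\ne0$. The index is therefore constant under continuous deformations that preserve the hypotheses.

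If $\pi=s-\lambda$, first deform $\kappa_S$ linearly to the constant $\kappa_S(\lambda)$. Then replace $\pi^m$ by $((s-\lambda)^2+\tau)^{m/2}$, with $\tau$ going from $0$ to $1$. We may thus assume that $\deg\pi=2$.

In $\cP_j$ with $j\ge1$, the multiples of $\pi$ now form a subspace of codimension two, whose complement is path connected. So every $\kappa_S$ can be deformed to $1$. The resulting map is $\prod_i(\pi^m+\eta_i)-\pi^{mN}$. It has nonzero degree by Lemma~\ref{l:proper}, and $0$ is its only zero.
\end{IEEEproof}

We next construct a degenerate closed loop that absorbs all zeros of the followers. We use three facts about complex varieties \cite{Mum}. Imposing $j$ equations on an irreducible variety leaves only components of codimension at most $j$. The image of a variety under a polynomial map is constructible and has no larger dimension. A compact analytic subset of an open set in $\mathbb C^n$ is finite.

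\begin{lemma}\label{l:deg}
Let $W$ be any nonnegative matrix with $\rho(W)<1$ that is irreducible or of size one, and let $L=I-W$. Let $k_i>0$ be even with sum $k$, let $b_i\in\cP_{k_i}$ be nonzero, and let $\Lambda$ be a finite subset of $\Omega=\{\omega\in\mathbb C\mid\prod_ib_i(\omega)\ne0\}$. For $\alpha\in\prod_i\cP_{k_i}$, put
\[
\Gamma_S(\alpha)=\cD(1_S(i)\alpha_i,b_i),\qquad\Gamma=\Gamma_{\cN}.
\]
There exist an affine subspace $\mathcal X\subseteq\prod_i\cP_{k_i}$ of dimension $k+1$ and a point $\alpha^\star\in\mathcal X$ such that
\begin{enumerate}
\item[(i)] $\alpha^\star$ is an isolated zero of $\Gamma:\mathcal X\to\cP_k$ with nonzero index;
\item[(ii)] $\Gamma_S(\alpha^\star)$ has no root in $\Lambda$ for any $S\subsetneq\cN$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\rho=\rho(W)$ and $M=\rho I-W$. By Perron--Frobenius theory \cite{BP}, $M$ is singular and its proper principal minors are positive. In the shifted variables $\tilde\alpha_i=\alpha_i+(1-\rho)b_i$,
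\begin{equation}\label{Gam}
\Gamma=\sum_{S\ne\emptyset}\kappa_S\prod_{i\in S}\tilde\alpha_i\prod_{i\notin S}b_i,\qquad\kappa_S=\det M_{\cN\setminus S}>0.
\end{equation}

\emph{Step 1: A zero of nonzero index.} For $\omega\in\Omega$, let $\ev_\omega=(\tilde\alpha_2(\omega),\dots,\tilde\alpha_N(\omega))$. If $\ev_\omega=0$, then the value of $\Gamma$ at $\omega$ is a nonzero multiple of $\tilde\alpha_1(\omega)$. Thus, the zeros of $(\Gamma,\ev_\omega)$ are the zeros of $\Gamma$ on the subspace where all $\tilde\alpha_i(\omega)$ vanish.

Apply to row $i$ the transformation
\[
\psi(s)\mapsto s^{k_i}\psi(\omega+1/s)/b_i(\omega).
\]
It turns $b_i$ into a monic polynomial $f_i$ of degree $k_i$, and it maps the polynomials that vanish at $\omega$ bijectively onto those of degree less than $k_i$. On that subspace, \eqref{Gam} becomes $\Phi-\prod_if_i$, with $\Phi$ as in Lemma~\ref{l:proper} and all $h_i=1$. By Lemma~\ref{l:proper}(ii), the complex zeros of $(\Gamma,\ev_\omega)$ are bounded, locally uniformly in $\omega\in\Omega$. In particular, they are finite in number.

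Fix a real $\omega_0\in\Omega$. By Lemma~\ref{l:proper}(i), the restricted map has a real zero $\alpha^0$ of nonzero index. The pair formed by $\Gamma(\alpha)(\omega_0)$ and $\ev_{\omega_0}$ depends only on $\tilde\alpha(\omega_0)\in\mathbb R^N$, through a local diffeomorphism at $0$. By the product rule, $\alpha^0$ also has nonzero index as a zero of $(\Gamma,\ev_{\omega_0})$.

\emph{Step 2: Property (ii) is generic.} Let $\mathcal Z$ be an irreducible component through $\alpha^0$ of the complex variety $\{\Gamma=0\}$. There are $k+1$ equations in $k+N$ unknowns, and $N-1$ further equations leave a finite nonempty subset of $\mathcal Z$. Hence, $\dim\mathcal Z=N-1$. The nonempty set
\[
\{(\omega,\alpha)\in\Omega\times\mathcal Z\mid\ev_\omega=0\}
\]
therefore has dimension at least one. By Step~1, its projection to $\Omega$ has finite fibers. The image is thus infinite and constructible, so it omits only finitely many points. It is also closed in $\Omega$ by the locally uniform bound. Hence, it is all of $\Omega$.

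Consequently, for each $\lambda\in\Lambda$, some point of $\mathcal Z$ has $\tilde\alpha(\lambda)=0$. At that point and for $S\ne\cN$,
\begin{align*}
\frac{\Gamma_S(\alpha)(\lambda)}{\prod_ib_i(\lambda)}&=\det\big(M+(1-\rho)\diag(1_{\cN\setminus S}(i))\big)\\
&=\sum_{\emptyset\ne J\subseteq\cN\setminus S}\kappa_J(1-\rho)^{|J|}>0.
\end{align*}
Since $\mathcal Z$ is irreducible, its points that violate (ii) form a proper subvariety. Their images under $\ev_{\omega_0}$, taken over all such $\mathcal Z$, lie in a proper subvariety $\mathcal B$ of $\mathbb C^{N-1}$.

\emph{Step 3: Perturbation.} Take a closed complex ball around $\alpha^0$ that contains no other zero of $(\Gamma,\ev_{\omega_0})$ and meets only those components of $\{\Gamma=0\}$ that pass through $\alpha^0$. Choose a sufficiently small $\vartheta\in\mathbb R^{N-1}\setminus\mathcal B$. Then $(\Gamma,\ev_{\omega_0}-\vartheta)$ has no zero on the boundary of the ball, so it has finitely many zeros inside. Its degree on the real ball is still nonzero. Hence, one real zero $\alpha^\star$ has nonzero index. This zero satisfies (ii) because $\vartheta\notin\mathcal B$. By the product rule, it satisfies (i) with $\mathcal X=\{\ev_{\omega_0}=\vartheta\}$.
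\end{IEEEproof}

Combining the last two lemmas gives the key result.

\begin{lemma}\label{l:key}
Let Condition~\ref{c1} hold. Let $f$ be a real monic polynomial whose real roots have even multiplicity. Let $b_i\ne0$ be real and coprime with $f$, and let $k_i>\deg b_i$ be even. Then there exist real monic $\alpha_i$ of degree $k_i$ and $c_i\in\cP_{\deg f}$ such that $\cD(f\alpha_i,b_ic_i)$ is a power of $s$.
\end{lemma}
\begin{IEEEproof}
The determinant factors over the strongly connected components of the follower graph. We may therefore assume that $W$ is as in Lemma~\ref{l:deg}. Take $\mathcal X$ and $\alpha^\star$ from that lemma, with $\Lambda$ the set of roots of $f$. Write $f=\prod_\pi\pi^{m_\pi}$ with distinct real monic irreducible factors. Each $m_\pi\deg\pi$ is even. Consider
\[
c_i=\prod_\pi(\pi^{m_\pi}+\eta_{\pi i}),\qquad\deg\eta_{\pi i}<m_\pi\deg\pi
\]
and $\chi(\alpha,\eta)=\cD(f\alpha_i,b_ic_i)$ for $\alpha\in\mathcal X$. With $n=k+N\deg f$, this maps a space of dimension $n+1$ to $\cP_n$. Since $\chi(\alpha,0)=f^N\Gamma(\alpha)$, the point $(\alpha^\star,0)$ is a zero. We show that it is isolated and has nonzero index.

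By the Chinese remainder theorem, the quotient on division by $f^N$ and the remainders modulo the $\pi^{m_\pi N}$ are linear coordinates on $\cP_n$. The quotient $Q(\alpha,\eta)$ of $\chi$ satisfies $Q(\alpha,0)=\Gamma(\alpha)$. To find the remainders, fix $\pi$ and write $f=\pi^{m_\pi}\hat f$ and $c_i=(\pi^{m_\pi}+\eta_{\pi i})\hat c_i$. Linearity of the determinant in its rows gives
\begin{align*}
\chi&=\sum_{S\subseteq\cN}\kappa_S^\pi\,\pi^{m_\pi|S|}\prod_{i\notin S}\eta_{\pi i}\\
\kappa_S^\pi(\alpha,\eta)&=\cD\big(1_S(i)\hat f\alpha_i,\,b_i\hat c_i\big).
\end{align*}
The remainder thus has the form \eqref{Psi}. For $S\ne\cN$, the polynomial $\kappa^\pi_S(\alpha^\star,0)=\hat f^N\Gamma_S(\alpha^\star)$ is coprime with $\pi$ by Lemma~\ref{l:deg}(ii). This remains true on a small ball around $(\alpha^\star,0)$.

For $\tau\in[0,1]$, replace $Q(\alpha,\eta)$ by $Q(\alpha,\tau\eta)$, and evaluate the coefficients $\kappa_S^\pi$ in the remainders at $(\alpha^\star+\tau(\alpha-\alpha^\star),\tau\eta)$. At a zero of this homotopy in the ball, Lemma~\ref{l:res} gives $\eta=0$. Then $\Gamma(\alpha)=0$, so $\alpha=\alpha^\star$ if the ball is small. At $\tau=0$, the map is the Cartesian product of $\Gamma$ and one map \eqref{Psi} for each $\pi$. Its index is nonzero by Lemmas~\ref{l:res} and~\ref{l:deg}.

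Hence, $\chi(\alpha,\eta)=\varepsilon s^n$ has a solution for some $\varepsilon>0$. Since $\deg b_i<k_i$, the coefficient of $s^n$ in $\chi$ is the product of the coefficients of $s^{k_i}$ in the $\alpha_i$. These are therefore nonzero, and dividing each pair $(\alpha_i,c_i)$ by its own coefficient completes the proof.
\end{IEEEproof}

\begin{theorem}\label{t:main}
Let Condition~\ref{c2} hold. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Problem~\ref{p} is solvable for some $n_z$.
\item[(ii)] Conditions~\ref{c1}, \ref{c4}, and~\ref{c5} hold.
\item[(iii)] Problem~\ref{p} is solvable with
\[
n_z=p(q+r+2)
\]
in such a way that every nonzero eigenvalue of $\Ag$ is an unreachable eigenvalue of some $(A_i,B_i)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Statement (iii) implies (i), and (i) implies (ii) by Lemma~\ref{l:nec}. Assume (ii). Let $f$ be $\phi$ times one factor $s-\lambda$ for each real root $\lambda$ of odd multiplicity, so that $\deg f=q+r$. Fix a channel $\ell$ in Lemma~\ref{l:tri} and drop its index. By Condition~\ref{c4}, each $b_i$ is coprime with $f$.

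Apply Lemma~\ref{l:key} with $k_i$ the even number in $\{\nu_i+1,\nu_i+2\}$. Whenever $k_i=\nu_i+1$, multiply $\alpha_i$ and $c_i$ by $s$. The determinant remains a power of $s$, and now $\deg\alpha_i=\nu_i+2$ and $\deg c_i\le q+r+1$ for all $i$. Factor $\alpha_i=h_i\psi_i$ with $\psi_i$ a real monic quadratic, and put $f_i=f\psi_i$. Then $\deg h_i=\nu_i$, $\phi$ divides $f_i$, and $\deg c_i<\deg f_i=q+r+2$.

Do this for each channel. Lemma~\ref{l:tri}(ii) gives a structured gain with the stated spectrum. The matrix $\Ag$ is Schur by Condition~\ref{c5}, and Lemma~\ref{l:im} gives (iii).
\end{IEEEproof}

\begin{remark}
If all $(A_i,B_i)$ are reachable, then $\Ag$ is nilpotent and the nominal errors vanish in finitely many steps. If $A_0$ has no real eigenvalue, then only two states per output are added to the minimal internal model. The design of both $K$ and the $G_{1i}$ uses the graph and all nominal models. The theorem gives no bound on the size of the gains or on the stability margin.
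\end{remark}

To lower the order further, we show that modes and zeros in the closed unit disk need no added states. Consider a family $(f_i,b_i,\nu_i)_{i\in\cN}$ in which $f_i$ is real and monic, $0\ne b_i\in\cP_{\nu_i}$, and $f_i$ and $b_i$ are coprime. Call it \emph{stabilizable} if $\cD(h_if_i,b_ic_i)$ is Schur for some real monic $h_i$ of degree $\nu_i$ and some real $c_i$ with $\deg c_i<\deg f_i$.

\begin{lemma}\label{l:ins}
Let Condition~\ref{c1} hold, and let $\pi$ be real, monic, and irreducible with roots in the closed unit disk. In a stabilizable family, for one index $j$, replace either $f_j$ by $\pi f_j$, or $(b_j,\nu_j)$ by $(\pi b_j,\nu_j+\deg\pi)$. If coprimeness is preserved, then the new family is stabilizable.
\end{lemma}
\begin{IEEEproof}
Let $\zeta$ be a root of $\pi$. Write the given Schur determinant as $\chi=h_jf_jU+b_jc_jV$, where $U$ and $V$ are multilinear in the pairs $(h_i,c_i)$ with $i\ne j$. Evaluate them at $(h_i,c_i)=(1,0)$ if $f_i(\zeta)\ne0$, and at $(0,1)$ otherwise. By \eqref{D} and Lemma~\ref{l:graph}, each of $U(\zeta)$ and $V(\zeta)$ then consists of a single nonzero term. By multilinearity, neither vanishes identically on the pairs with $h_i$ monic of degree $\nu_i$. After a small perturbation, we may thus assume $U(\zeta)V(\zeta)\ne0$.

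Let $\eta$ be real with $\deg\eta<\deg\pi$. Replace $c_j$ by $\pi c_j+\eta$ in the first case, and $h_j$ by $\pi h_j+\eta$ in the second. The new determinant is the monic polynomial $\pi\chi+\eta R$, where $R=b_jV$ or $R=f_jU$, respectively. In both cases, $R(\zeta)\ne0$.

If $|\zeta|<1$, take $\eta=0$. Otherwise, $\zeta$ is a simple root of $\pi\chi$, and to first order it moves by $-\eta(\zeta)R(\zeta)/(\pi\chi)'(\zeta)$. The value $\eta(\zeta)$ can be any real number if $\zeta$ is real, and any complex number if it is not. A small $\eta$ therefore moves $\zeta$ and $\bar\zeta$ into the open unit disk and keeps the other roots there.
\end{IEEEproof}

\begin{theorem}\label{t:mp}
Let Conditions~\ref{c1}, \ref{c2}, \ref{c4}, and~\ref{c5} hold. Suppose that every $\Sigma_i(\lambda)$ has full row rank for all $|\lambda|>1$.
\begin{enumerate}
\item[(i)] Problem~\ref{p} is solvable with $n_z=p(q+1)$.
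\item[(ii)] If $1$ or $-1$ is an eigenvalue of $A_0$, then, for any pairs $(G_{1i},G_{2i})$ satisfying Condition~\ref{c3}, some structured gain solves Problem~\ref{p}.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Fix a channel in Lemma~\ref{l:tri}. Each $b_i$ is coprime with $\phi$ and has its roots in the closed unit disk. Let $\beta_i$ be its leading coefficient and $\nu_i'=\nu_i-\deg b_i$. By Lemma~\ref{l:proper}(i) with $\kappa_S=\det L_S$, the family $(f_i,\beta_i,\nu_i')$ is stabilizable whenever every $\deg f_i+\nu_i'$ is even. If each $f_i$ is also coprime with $b_i$, then repeated use of Lemma~\ref{l:ins} shows that $(f_i,b_i,\nu_i)$ is stabilizable.

For (i), take a real $\theta$ that is a root of no $b_i$. Meet the parity condition with $f_i\in\{\phi,(s-\theta)\phi\}$. After stabilizing, multiply $f_i$ and $c_i$ by $s$ whenever $f_i=\phi$, so that all orders equal $q+1$.

For (ii), let $\theta\in\{1,-1\}$ be a root of $\phi$. Meet the parity condition with $f_i\in\{\phi,\phi/(s-\theta)\}$, and restore the missing factors by Lemma~\ref{l:ins}. In both cases, Lemmas~\ref{l:tri} and~\ref{l:im} finish the proof.
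\end{IEEEproof}

The added state in Theorem~\ref{t:mp}(i) cannot be removed in general. The next example extends \cite[Ex.~1]{GS}.

\begin{example}\label{e:sharp}
Let $A_0$ satisfy Condition~\ref{c2}, with $q$ odd and $\phi(1)\phi(-1)\ne0$. Take $N=2$, $A_i=0.5$, $B_i=0$, $C_i=D_i=1$, $a_{12}=a_{21}=1$, $g_1>0$, and $g_2=0$. The hypotheses of Theorem~\ref{t:mp}(i) hold, and $\varepsilon=\det L=g_1/(1+g_1)$.

Suppose that Problem~\ref{p} is solved with $n_z=q$. For $E_i=0$, \eqref{ss} gives $F=K_{2i}Z_i$ and $Z_iA_0=G_{1i}Z_i$. Since $F$ is arbitrary, the characteristic polynomial of $G_{1i}$ annihilates $A_0$, and hence it equals $\phi$. Thus, $\chi=\phi^2+\phi(c_1+c_2)+\varepsilon c_1c_2$ is Schur for some $c_i\in\cP_{q-1}$, and
\[
(\phi+\varepsilon c_1)(\phi+\varepsilon c_2)=\varepsilon\chi+(1-\varepsilon)\phi^2.
\]
We have $\chi(s)>0$ for real $s$ with $|s|\ge1$. On $[-1,1]$, we have $|\chi|\le4^q$, while $\phi^2$ has a positive minimum. For small $g_1$, the right-hand side is therefore positive on $\mathbb R$. The left-hand side has a real root because $q$ is odd, a contradiction.

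Hence, for $p=1$ and odd $q$, the least order that serves all MASs covered by Theorem~\ref{t:mp} is $q$ if $\phi(1)\phi(-1)=0$, and $q+1$ otherwise.
\end{example}

\begin{example}
In Example~\ref{e:sharp}, take $A_0=10$ and $g_1=1$. This is \cite[Ex.~1]{GS}, where no structured gain exists under Condition~\ref{c3}. Use the second-order controllers $-c_i/f_i$ with
\[
f_{1,2}=(s-10)(s+10\pm10\sqrt2),\quad c_{1,2}=200\pm100\sqrt2.
\]
Then $f_i+c_i=s^2\pm10\sqrt2s+100$, and $\cD(f_i,c_i)=(f_1+c_1)(f_2+c_2)-c_1c_2/2=s^4$. Thus, Problem~\ref{p} is solved with $\spec(\Ag)=\{0,0.5\}$.
\end{example}

\section{Agent-Wise Local Design of $K$}

When the exosystem has no exponentially growing mode, neither added states nor a centralized design is needed. Following \cite{GS}, let $K_i=[K_{1i}\ K_{2i}]$, $C_{\mathrm oi}=[C_i\ 0]$, and
\[
A_{\mathrm oi}=\begin{bmatrix}A_i&0\\G_{2i}C_i&G_{1i}\end{bmatrix},\
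B_{\mathrm oi}=\begin{bmatrix}B_i\\G_{2i}D_i\end{bmatrix},\
B_{\mathrm fi}=\begin{bmatrix}0\\-G_{2i}\end{bmatrix}.
\]
Put $A_{\mathrm fi}=A_{\mathrm oi}+B_{\mathrm oi}K_i$, $C_{\mathrm fi}=C_{\mathrm oi}+D_iK_i$, and $T_i(s)=C_{\mathrm fi}(sI-A_{\mathrm fi})^{-1}B_{\mathrm fi}$. With the states ordered by follower,
\begin{equation}\label{Ac}
\Ag=\diag(A_{\mathrm fi})+\diag(B_{\mathrm fi})(W\otimes I_p)\diag(C_{\mathrm fi}).
\end{equation}

\begin{lemma}\label{l:low}
Let Conditions~\ref{c3}--\ref{c5} hold, and let $\spec(A_0)$ lie on the unit circle. For every $\gamma>1$ and $i\in\cN$, some $K_i$ makes $A_{\mathrm fi}$ Schur with $\|T_i\|_\infty<\gamma$.
\end{lemma}
\begin{IEEEproof}
Fix $\gamma_0\in(1,\gamma)$ and $\beta=\gamma_0^2/(\gamma_0^2-1)$. For $\theta\in(0,1)$ with $\theta^q\gamma_0^2\ge1$, let $\phi_\theta(s)=\theta^q\phi(s/\theta)$ and $c=\beta(\phi_\theta-\phi)\in\cP_{q-1}$. If $|\lambda|=1\le|s|$, then
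\[
|s-\theta\lambda|^2-\theta|s-\lambda|^2=(1-\theta)(|s|^2-\theta)>0.
\]
Thus, $|\phi_\theta|^2>\theta^q|\phi|^2$ on $|s|\ge1$, and there
\[
\gamma_0^2|\phi+c|^2-|c|^2=\beta\big(\gamma_0^2|\phi_\theta|^2-|\phi|^2\big)>0.
\]
Hence, $\phi+c$ is Schur, and $\sigma=\phi/(\phi+c)$ satisfies $\|1-\sigma\|_\infty\le\gamma_0$. Also, $c\to0$ as $\theta\to1$.

Choose $K_{1i}$ to make $A_i+B_iK_{1i}$ Schur, and let $\Pi$ be the resulting transfer matrix of the follower. By Condition~\ref{c4}, $\Pi$ has full row rank at the roots of $\phi$. So $\Pi R$ is invertible at these roots for a generic $R\in\mathbb R^{m_i\times p}$. Let $H_c$ be the real polynomial matrix of degree less than $q$ that interpolates $cR(\Pi R)^{-1}$ at the roots of $\phi$, with multiplicities. Then $\Xi=(\Pi H_c-cI)/\phi$ is stable, strictly proper, and linear in $c$. Therefore, $\|\Xi\|_\infty\to0$ as $\theta\to1$.

By Condition~\ref{c3}, we can choose $K_{2i}$ with $K_{2i}(sI-G_{1i})^{-1}G_{2i}=-H_c/\phi$. Since $I+\Pi H_c/\phi=\sigma^{-1}(I+\sigma\Xi)$,
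\begin{align*}
\frac{\det(sI-A_{\mathrm fi})}{\det(sI-A_i-B_iK_{1i})}&=(\phi+c)^p\det(I+\sigma\Xi)\\
T_i&=I-\sigma(I+\sigma\Xi)^{-1}.
\end{align*}
As $\|\sigma\|_\infty\le1+\gamma_0$, the matrix $A_{\mathrm fi}$ is Schur for $\theta$ near $1$, and $\|T_i\|_\infty\le\gamma_0+o(1)$.
\end{IEEEproof}

\begin{theorem}\label{t:local}
Let Conditions~\ref{c1} and \ref{c3}--\ref{c5} hold, and let $\spec(A_0)$ lie on the unit circle. Fix any $\gamma>1$ with $\gamma\rho(W)<1$. For every $i\in\cN$, the LMI
\begin{equation}\label{lmi}
\begin{bmatrix}
P_i-\gamma^{-2}B_{\mathrm fi}B_{\mathrm fi}^\T&0&A_{\mathrm oi}P_i+B_{\mathrm oi}Y_i\\
\ast&I_p&C_{\mathrm oi}P_i+D_iY_i\\
\ast&\ast&P_i
\end{bmatrix}\succ0
\end{equation}
in $P_i=P_i^\T$ and $Y_i$ is feasible, where $\ast$ denotes symmetric blocks. For any solutions, the gains $K_i=Y_iP_i^{-1}$ solve Problem~\ref{p}. Moreover, $\Ag P\Ag^\T\prec P$ for $P=\diag(\theta_iP_i)$ with suitable scalars $\theta_i>0$.
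\end{theorem}
\begin{IEEEproof}
With $Y_i=K_iP_i$, a Schur complement shows that \eqref{lmi} is equivalent to $P_i\succ0$ and
\begin{equation}\label{brl}
\|A_{\mathrm fi}^\T\xi_i+C_{\mathrm fi}^\T w_i\|_{P_i}^2<\|\xi_i\|_{P_i}^2-\gamma^{-2}\|B_{\mathrm fi}^\T\xi_i\|^2+\|w_i\|^2
\end{equation}
for all $(\xi_i,w_i)\ne0$, where $\|\xi\|_P^2=\xi^*P\xi$. By the bounded real lemma \cite{GA}, such a $P_i$ exists if, and only if, $A_{\mathrm fi}$ is Schur and $\|T_i\|_\infty<\gamma$. Lemma~\ref{l:low} thus gives feasibility.

A nonnegative Schur matrix has a diagonal Lyapunov matrix \cite{KB}, so $\gamma^2W\Theta W^\T\prec\Theta$ for some $\Theta=\diag(\theta_i)\succ0$. For $\xi\ne0$, put $w=(W^\T\otimes I_p)\diag(B_{\mathrm fi}^\T)\xi$. Then $\sum_i\theta_i\|w_i\|^2\le\gamma^{-2}\sum_i\theta_i\|B_{\mathrm fi}^\T\xi_i\|^2$. Summing \eqref{brl} with weights $\theta_i$ and using \eqref{Ac} gives $\|\Ag^\T\xi\|_P<\|\xi\|_P$. Hence, $\Ag$ is Schur, and Lemma~\ref{l:im} applies.
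\end{IEEEproof}

\begin{remark}
A suitable $\gamma$ exists by Lemma~\ref{l:graph}, and it is the only information about the graph that a follower needs for its design. Jordan blocks in $A_0$, unstable or nonminimum-phase followers, and $D_i\ne0$ are all allowed. The convex local synthesis in \cite[Cor.~1]{GS} assumes $D_i=0$.
\end{remark}

\section{Comparison With the Earlier Control Gain Sets}\label{s:sets}

Four sets of structured gains are compared in \cite{GS}. The set $K_{\mathrm G}$ consists of those that make $\Ag$ Schur, and $K_{\mathrm{LA}}$ of those that make every $A_{\mathrm fi}$ Schur. The set $K_{\mathrm S}$ consists of those for which \eqref{Ac} has a block-diagonal Lyapunov matrix, and it is nonempty exactly when the global LMI of \cite{GS} is feasible. The set $K_{\mathrm{LC}}$ consists of those that satisfy the local conditions of \cite[Thm.~3]{GS}. These require, among other things, $P_i\succ0$ and $r_i\ge\sigma_{\max}^2(W)$ such that
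\begin{align*}
M_i={}&A_{\mathrm fi}P_iA_{\mathrm fi}^\T-P_i+A_{\mathrm fi}P_iC_{\mathrm fi}^\T C_{\mathrm fi}P_iA_{\mathrm fi}^\T\\
&+r_iB_{\mathrm fi}(I+C_{\mathrm fi}P_iC_{\mathrm fi}^\T)B_{\mathrm fi}^\T\prec0.
\end{align*}
It is shown there that $K_{\mathrm{LC}}\subseteq K_{\mathrm S}\subseteq K_{\mathrm G}$.

\begin{proposition}\label{pr}
Let Conditions~\ref{c1}--\ref{c3} hold, and let $n$ be the size of $\Ag$.
\begin{enumerate}
\item[(i)] If $\sigma_{\max}(W)\ge1$, then $K_{\mathrm{LC}}=\emptyset$. This occurs whenever a follower with $g_i=0$ has exactly one neighbor.
\item[(ii)] If some $\lambda\in\spec(A_0)$ satisfies
\[
(\det L)^p\le\Big(\frac{|\lambda|-1}{|\lambda|+1}\Big)^n
\]
then $K_{\mathrm G}\cap K_{\mathrm{LA}}=K_{\mathrm S}=\emptyset$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
For (i), let $G_{1i}^\T\eta=\lambda\eta$ with $\eta\ne0$. Put $\xi=(0,\eta)$, $w=G_{2i}^\T\eta$, and $y=A_{\mathrm fi}^\T\xi$. Then $\lambda\xi=y-C_{\mathrm fi}^\T w$. Since $|\lambda|\ge1$,
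\[
\|\xi\|_{P_i}^2\le\|y\|_{P_i}^2+\|C_{\mathrm fi}P_iy\|^2+w^*(I+C_{\mathrm fi}P_iC_{\mathrm fi}^\T)w.
\]
Thus, $\xi^*M_i\xi\ge(r_i-1)w^*(I+C_{\mathrm fi}P_iC_{\mathrm fi}^\T)w$, and $M_i\prec0$ forces $r_i<1$. An unpinned follower with one neighbor gives $W$ an entry equal to $1$.

For (ii), let $K\in K_{\mathrm G}\cap K_{\mathrm{LA}}$. The steady-state argument of Lemma~\ref{l:im}, applied to one follower, gives $T_i(\lambda)=I_p$. By \eqref{Ac},
\[
\det(\lambda I-\Ag)=(\det L)^p\prod_i\det(\lambda I-A_{\mathrm fi}).
\]
The left-hand side exceeds $(|\lambda|-1)^n$ in modulus, and the product over $i$ is less than $(|\lambda|+1)^n$ in modulus. This contradicts the hypothesis. Finally, the diagonal blocks of $\Ag P\Ag^\T\prec P$ with block-diagonal $P$ show that $K_{\mathrm S}\subseteq K_{\mathrm G}\cap K_{\mathrm{LA}}$.
\end{IEEEproof}

\begin{example}
Take the followers and graph of Example~\ref{e:sharp}, and impose Condition~\ref{c3}. For $A_0=1$, Theorem~\ref{t:local} and Proposition~\ref{pr}(i) give $K_{\mathrm S}\ne\emptyset$ and $K_{\mathrm{LC}}=\emptyset$. For $A_0=\diag(1,2)$ and small $g_1$, Theorem~\ref{t:mp}(ii) gives $K_{\mathrm G}\ne\emptyset$. By Proposition~\ref{pr}(ii), both design methods of \cite{GS} are then infeasible, and every solution leaves some $A_{\mathrm fi}$ non-Schur.
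\end{example}

\section{Conclusion}

For exosystems with no eigenvalue in the open unit disk, every solvable instance of the discrete-time RCORP has a solution of order $p(q+r+2)$, whatever the size of the network and of the followers. The order drops to $p(q+1)$ for followers with no zeros outside the closed unit disk. The minimal order $pq$ is attained for such followers when $1$ or $-1$ is an exosystem eigenvalue. It is also attained, by a local convex design and with no added assumption on the zeros, when the exosystem spectrum lies on the unit circle. We have not determined whether the term $r$ can be removed in general, or whether the gains of Theorems~\ref{t:main} and~\ref{t:mp} can be computed in polynomial time.

\end{document}
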